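# A Short Proof That Inverse, Shifted Inverse, and Rayleigh Quotient Iterates Are Normalized Newton Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real symmetric matrix and a unit vector at which the shift is not an eigenvalue. Tapia, Dennis, and Schäfermeyer showed that a step of inverse, shifted inverse, or Rayleigh quotient iteration from this vector is a normalized Newton step for a penalized equation, provided that the penalty constant is suitably chosen. We derive all three equivalences, with their exact conditions on existence and sign, from two matrix-vector products. We also give short proofs of the accompanying results for the Rayleigh quotient shift: for a nonzero penalty constant and a simple eigenvalue, the normalized Newton's method is locally q-cubically convergent, with asymptotic constant at most 1. The bound on the constant comes from two applications of the Cauchy–Schwarz inequality. It requires no higher derivatives, no expansion of the error in eigenvectors, and no division into cases.

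**Key words.** inverse iteration, Rayleigh quotient iteration, Newton's method, cubic convergence

**AMS subject classifications.** 65F15, 49M15

## PART I: Background and History

## 1. Introduction

How much calculation does it take to recognize Rayleigh quotient iteration (RQI) as Newton's method? The main theorem of Tapia, Dennis, and Schäfermeyer [8, Theorem 10.1] exhibits an equation whose normalized Newton iterate is the RQI iterate, sign included. Their proof computes the Newton correction by inverting the Jacobian. We write Newton's equation for the new iterate instead. Its right-hand side is then a multiple of the current iterate, and the solution can be read off. The same equation gives an exact recursion for the error, from which the convergence theorems of [8] follow.

Throughout, $A$ is a real symmetric $n\times n$ matrix and $\|\cdot\|$ is the $l_2$ norm. A subscript "$+$" refers to the next iterate.

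### 1.1. Overview

Section 2 reviews earlier work. In section 3 one argument proves Theorems 8.1, 9.1, and 10.1 of [8]. Sections 4 and 5 prove Theorems 13.1 and 14.1 of [8], on cubic convergence and its constant. The proofs use only elementary calculus and linear algebra, and they depend on none of the cited results.

### 1.2. The Normalized Newton's Method

For an equation $F(x)=0$, put

$$N(x)=x-F'(x)^{-1}F(x),\qquad S(x)=\frac{N(x)}{\|N(x)\|}.$$

The normalized Newton iterate $S(x)$ is *well defined* when $F'(x)$ is invertible and $N(x)\ne0$. Convergence $x_k\to x_*$ is *q-cubic* when $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^3)$.

### 1.3. The Three Iterations and Their Equations

For $x\neq 0$, the Rayleigh quotient and its gradient are

$$\rho(x)=\frac{x^TAx}{x^Tx},\qquad \nabla\rho(x)=\frac{2(A-\rho(x)I)x}{x^Tx}. \tag{1.1}$$

Each of the three iterations takes a unit vector $x$ to $z/\|z\|$, where $(A-\sigma(x)I)z=x$. The shift $\sigma$ is zero for inverse iteration, a constant for shifted inverse iteration, and $\rho$ for RQI. In every case

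$$\nabla\sigma(x)^Tx=0. \tag{1.2}$$

Given a real *penalty constant* $c$, let

$$F(x)=(A-\mu(x)I)x,\qquad \mu(x)=\sigma(x)-\frac c2(x^Tx-1). \tag{1.3}$$

The three shifts give, respectively, the gradient of the penalty function, the gradient of the augmented Lagrangian, and the multiplier substitution function of [8, (8.2), (9.2), (10.2)].

## 2. The Historical Development of the Proofs

A full history of the algorithms is given in [8]. We record here the sources of the ideas used below.

**1922 – Kellogg.** For the power method with a symmetric operator, the Cauchy–Schwarz inequality makes the quotients of successive norms monotone. This device is associated with Kellogg [3], and it also underlies Kahan's theorem that the RQI residuals do not increase; see [6, Chapter 4]. In section 5 we apply it to the error vectors, allowing for a moving shift.

**1950–2006 – Unger and successors.** The observation that a Newton equation for the eigenvalue problem produces the direction of shifted inverse iteration goes back to Unger [9] and to Peters and Wilkinson [7]. Chatelin [1] and Wu, Saad, and Stathopoulos [10] consider the function $(A-(x^TAx)I)x$, and the latter authors also use rank-one modifications of the shifted matrix. Zhou [11] gives a short argument for a family of correction equations. These works concern equations other than (1.3).

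**1957–1980 – Ostrowski and Parlett.** The cubic convergence of RQI is classical [5]. Parlett [6, Chapter 4] splits the iterate into an eigenvector and an orthogonal error, and observes that the error itself undergoes inverse iteration. Our recursion (4.1) is a form of this observation. The bound 1 on the constant for the RQI error angles is also found there. It is obtained by determining the limiting directions of the error, with a separate case for two eigenvalues equidistant from the target.

**2014 – Jarlebring–Kvaal–Michiels.** These authors exploit Euler's identity for scale-invariant matrix functions in their study of nonlinear inverse iteration [2, Lemma 2.1]. We use its special case (1.2) in the same spirit. They also discuss the alternation in sign of the iterates that appears in Remark 5.2.

**2018 – Tapia–Dennis–Schäfermeyer.** Equation (1.3) and the theorems reproved here are from [8]. For the RQI equivalence, the authors write the Jacobian as a rank-one update of a reflection times the shifted matrix, invert that product, and apply the Sherman–Morrison formula. For the rate and the constant, they compute three derivatives of $S$, adapt Parlett's analysis of limiting directions, and remove a remaining term by varying $c$.

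**2019 – Nguyen.** Nguyen [4] treats a general class of Rayleigh quotient iterations through Schur complements and gives a criterion for cubic convergence in terms of second derivatives.

## PART II: Equivalence and Convergence

## 3. The Three Iterations as Newton's Method

**THEOREM 3.1.** *Let $x$ be a unit vector such that $\sigma(x)$ is not an eigenvalue of $A$. Put*

$$z=(A-\sigma(x)I)^{-1}x,\qquad q=x^Tz,\qquad d=\begin{cases}cq+1&\text{if }\sigma\text{ is constant},\\ cq-1&\text{if }\sigma=\rho.\end{cases}$$

*Then, for $F$ given by (1.3), the matrix $F'(x)$ is invertible if and only if $d\ne0$, and in that case*

$$N(x)=\frac cd\,z.$$

*Hence $S(x)$ is well defined if and only if $cd\ne0$. It equals the classical iterate $z/\|z\|$ when $cd>0$, and its negative when $cd<0$.*

*Proof.* Let $B=A-\mu(x)I$ and $w=cx-\nabla\sigma(x)$. Then $F(x)=Bx$, and the product rule gives $F'(x)=B+xw^T$. By (1.2), $F'(x)x-F(x)=c(x^Tx)x$. So Newton's equation $F'(x)(y-x)=-F(x)$ for the new point $y$ reads

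$$(B+xw^T)\,y=c\,(x^Tx)\,x. \tag{3.1}$$

Since $x^Tx=1$, we have $\mu(x)=\sigma(x)$ and $Bz=x$. For a constant shift, $w^Tz=cq$. For $\sigma=\rho$, (1.1) gives $w^Tz=cq-2x^TBz=cq-2$. In both cases

$$(B+xw^T)\,z=(1+w^Tz)\,x=d\,x. \tag{3.2}$$

A null vector $v$ of $B+xw^T$ satisfies $Bv=-(w^Tv)x$, so it is a multiple of $z$. By (3.2), the matrix is therefore singular exactly when $d=0$. For $d\neq0$, comparing (3.1) with (3.2) gives $y=(c/d)z$. ∎

Solving $cd>0$ for $c$ gives the penalty constants for which the two iterates coincide. These are the ranges (8.4), (9.4), and (10.6) of [8], and none of them is empty.

| | Constant shift | Rayleigh quotient shift |
|---|---|---|
| $q>0$ | $c>0$ or $c<-1/q$ | $c<0$ or $c>1/q$ |
| $q=0$ | $c>0$ | $c<0$ |
| $q<0$ | $0<c<-1/q$ | $1/q<c<0$ |

*Remark 3.2.* The derivation of (3.1) is valid for every $x\ne0$, whether or not $B$ is invertible. Moving the term $xw^Ty$ to the right-hand side shows that, whenever $S(x)$ is well defined,

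$$B\,S(x)\ \text{ is a multiple of }x. \tag{3.3}$$

## 4. Local Cubic Convergence

From now on $\sigma=\rho$, $c\ne0$, and, to avoid a trivial case, $n\ge2$.

**THEOREM 4.1.** *Let $\sigma=\rho$ and $c\neq0$, and let $x_*$ be a unit eigenvector of $A$ for a simple eigenvalue $\lambda_*$.*

(i) *The zeros of $F$ are exactly the unit eigenvectors of $A$.*

(ii) *The matrix $F'(x_*)$ is invertible, $S$ is well defined and smooth near $x_*$, and $S(x_*)=x_*$.*

(iii) *For every $x_0$ sufficiently close to $x_*$, the sequence $x_{k+1}=S(x_k)$ is well defined and converges q-cubically to $x_*$.*

*Proof of* (i). We have $x^TF(x)=\frac c2(x^Tx-1)x^Tx$ on the domain $x\ne0$, so every zero is a unit vector. For unit vectors, $F(x)=Ax-\rho(x)x$.

*Proof of* (ii). Replacing $A$ by $A-\lambda_*I$ changes neither $B$ nor $F$, so we assume that $\lambda_*=0$. Let $\delta>0$ be the distance from $\lambda_*$ to the other eigenvalues. The subspace $x_*^\perp$ is invariant under $A$, and $\|Av\|\ge\delta\|v\|$ on it. Thus $F'(x_*)=A+cx_*x_*^T$ is invertible. Since $N(x_*)=x_*\ne0$, the other assertions follow.

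*Proof of* (iii). For $x$ near $x_*$, write $x$ and $S(x)$ as positive multiples of $x_*+t$ and $x_*+t_+$, with $t,t_+\perp x_*$. By (3.3),

$$B(x_*+t_+)=-\mu(x) x_*+Bt_+$$

is a multiple of $x_*+t$. The component along $x_*$ shows that the factor is $-\mu(x)$. Therefore

$$Bt_+=-\mu(x)\,t. \tag{4.1}$$

If $x$ is a unit vector, then $\mu(x)=\rho(x)$, and so $0=(x_*+t)^TB(x_*+t)=-\rho(x)+t^TBt$. Hence

$$\rho(x)=t^TBt,\qquad Bt_+=-(t^TBt)\,t. \tag{4.2}$$

Near $x_*$ we have $|\mu(x)|\le\delta/2$, so $B$ is bounded and

$$\|Bv\|\ge\tfrac12\delta\|v\|\qquad\text{for }v\perp x_*. \tag{4.3}$$

Thus (4.2) gives $\|t_+\|=O(\|t\|^3)$. For a unit vector $x$ at angle $\phi$ to $x_*$,

$$\|t\|=\tan\phi,\qquad \|x-x_*\|=2\sin(\phi/2), \tag{4.4}$$

and the ratio of these quantities tends to 1 as $\phi\to0$. So $\|S(x)-x_*\|=O(\|x-x_*\|^3)$ for unit $x$. In particular, $S$ at least halves the error of every unit vector sufficiently close to $x_*$. By (ii), $x_1$ is such a vector when $x_0$ is close enough to $x_*$, and (iii) follows. ∎

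*Remark 4.2.* Theorem 13.1 of [8] also records two facts about the derivatives of $S$. We do not need them, but they follow from (4.1). Let $V$ be the inverse of $A$ on $x_*^\perp$, extended by $Vx_*=0$. For $x=x_*+e$ we have

$$\mu(x)=-c\,x_*^Te+O(\|e\|^2),\qquad t=e-(x_*^Te)x_*+O(\|e\|^2).$$

Since $S(x)=x_*+t_++O(\|t_+\|^2)$, (4.1) yields

$$S(x_*+e)=x_*+c\,(x_*^Te)Ve+O(\|e\|^3).$$

Hence $S'(x_*)=0$ and $S''(x_*)(e,e)=2c(x_*^Te)Ve$. For unit $x$ we have $2x_*^Te=-\|e\|^2$, and so $\|S''(x_*)(e,e)\|\le|c|\,\|e\|^3/\delta$. (The factor $c$ printed in [8] should be read as $|c|$.)

## 5. The Convergence Constant

To bound the constant, it is enough to follow the factor by which $B$ stretches the error. This factor converges even when the direction of the error does not.

**THEOREM 5.1.** *Let $\sigma=\rho$ and $c\ne0$. Suppose that the sequence $x_{k+1}=S(x_k)$ is well defined and converges to $x_*$. Then $x_*$ is a unit eigenvector of $A$. If its eigenvalue is simple and $x_k\ne x_*$ for all $k$, then*

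$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|^3}\le1.$$

The condition $x_k\neq x_*$ holds under the hypotheses of [8, Theorem 14.1], which require that no $\rho(x_k)$ be an eigenvalue.

*Proof.* For $k\ge1$ the vector $x_k$ has norm 1. Put $B_k=A-\rho(x_k)I$. By (3.3), $(I-x_kx_k^T)B_kx_{k+1}=0$. In the limit $(I-x_*x_*^T)Ax_*=0$, which is the first assertion.

Now take $\lambda_*=0$ and $k$ large, and let $t_k\ne0$ correspond to $x_k$ as in section 4. Define

$$a_k=\frac{\|B_kt_k\|}{\|t_k\|},\qquad b_k=\frac{\|B_kt_{k+1}\|}{\|t_{k+1}\|}.$$

Both are at least $\delta/2$, by (4.3). From (4.2) and the Cauchy–Schwarz inequality,

$$b_k\|t_{k+1}\|=|t_k^TB_kt_k|\,\|t_k\|\le a_k\|t_k\|^3. \tag{5.1}$$

In view of (4.4), it suffices to show that $a_k/b_k\to1$.

Since $B_kt_{k+1}$ is parallel to $t_k$ and $B_k$ is symmetric, the same inequality gives

$$\|t_k\|\,\|B_kt_{k+1}\|=|t_k^TB_kt_{k+1}|\le\|B_kt_k\|\,\|t_{k+1}\|,$$

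that is, $b_k\le a_k$. Let $\eta_k=\|B_{k+1}-B_k\|=|\rho(x_{k+1})-\rho(x_k)|$. With the triangle inequality we obtain

$$a_{k+1}-\eta_k\le b_k\le a_k. \tag{5.2}$$

The $\eta_k$ are summable, because $\rho(x_k)=O(\|t_k\|^2)$ and $t_k\to0$ cubically. By (5.2), the positive sequence $a_k+\sum_{j\ge k}\eta_j$ is nonincreasing. So $a_k$ converges to a limit, which is at least $\delta/2$, and (5.2) forces $b_k$ to the same limit. ∎

*Remark 5.2.* The bound is attained. Take $A=\operatorname{diag}(0,1)$, $x_*=(1,0)^T$, and $t=(0,\tau)^T$ with $\tau$ small and nonzero. Then $\rho(x)=\tau^2/(1+\tau^2)$, and (4.2) gives $\tau_+=-\tau^3$.

In this example each RQI step multiplies the first component by $-1/\rho(x)<0$ before normalizing. The RQI iterates thus approach $x_*$ and $-x_*$ alternately, while the Newton iterates converge to $x_*$. Statements about convergence of the RQI vectors, such as [8, Corollary 13.2], must therefore be read up to sign. The proof of [8, Theorem 14.1] treats the cases in which the RQI sequence converges to $x_*$ or to $-x_*$. The proof above makes no use of that sequence and covers the alternating case as well.

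## 6. Summary and Concluding Remarks

At a unit vector whose shift is not an eigenvalue, the three equivalences come from comparing $F'(x)y=cx$ with $F'(x)z=dx$. The two scalars $c$ and $d$ decide whether the normalized Newton iterate exists and what its sign is. For the Rayleigh quotient shift, $c\ne0$, and a simple eigenvalue, the first equation also yields the error recursion $Bt_+=-(t^TBt)t$. Its right-hand side is cubic in the error, which gives the rate, and the symmetry of $B$ gives the bound 1 on the constant.
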